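# Label Smoothing and Weight Decay Part Ways at K = 2d: Unconstrained Features beyond the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unconstrained feature model with $K$ balanced classes and feature dimension $d\ge K$, label smoothing and weight decay are interchangeable, and both produce a simplex. We study $K>d$ as $d\to\infty$, with $(\log K)^3=o(d)$ and, in this abstract, fixed total regularization. For fixed $K/d\in(1,2]$, the two still agree to leading order, and the optimal logits describe about $K-d$ antipodal pairs of classes. For fixed $K/d>2$ they separate. Cross-entropy with weight decay is asymptotically self-dual, and its optimal loss exceeds the simplex value by $\Theta((\log K)^{3/2}/K)$. Label smoothing alone attains $\Theta((\log K)/K)$, and all its minimizers stay a fixed distance from self-duality. We determine the crossover between these two rates. For cross-entropy with $K/d\gg\sqrt{\log K}$, we find the exact leading term of the gap and prove that minimizers are asymptotically tight frames. Whenever $1+\varepsilon\le K/d\ll\log K$, both losses concentrate the unavoidable correlation between classes on a sparse set of pairs.

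## 1 Introduction

Guo et al. (2025) compare cross-entropy and label smoothing through neural collapse. For $d\ge K$ they solve the unconstrained feature model (UFM) exactly. The solution is a simplex equiangular tight frame (ETF). Its logits depend on the smoothing parameter $\delta$ and the weight decays $\lambda_W,\lambda_H$ only through

$$\gamma=\delta+\sqrt{KN\lambda_W\lambda_H},$$

where $N$ is the sample size. They also argue that smoothing favors equiangular geometry, since it equalizes the non-target logits.

Classifiers often have more classes than dimensions, and then those logits cannot all be equal. This paper asks what replaces the simplex, and whether the choice of loss starts to matter.

**Background and Related Work**

Neural collapse (Papyan et al., 2020) comprises within-class collapse (NC1), simplex geometry (NC2), and self-duality of classifiers and class means (NC3). In the UFM (Mixon et al., 2020; Fang et al., 2021), it is globally optimal for a broad family of losses when $d\ge K$ (Zhu et al., 2021; Zhou et al., 2022).

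For $K>d+1$, the closest results constrain features and classifiers to a sphere. Lu and Steinerberger (2022) let $K\to\infty$ in fixed dimension. Jiang et al. (2023) send the temperature to zero and obtain softmax codes. Alcala et al. (2026) classify these codes for $d+2\le K\le2d$ and compare them with one another at positive temperature. We minimize the regularized loss over all configurations, without assuming equal norms or self-duality.

Several ingredients are borrowed.

- A simplex together with antipodal pairs is the "low-entropy" code of Alcala et al. Antipodal pairs also appear in the experiments of Elhage et al. (2022).
- The number $2d$ is Rankin's (1955) bound for vectors with nonpositive inner products.
- The exponent $3/2$ mirrors the scale $d^{-2/3}$ of inner products at which codes exceed $(2+o(1))d$ points. We attribute this, from memory, to Sidel'nikov, Tietäväinen and Balla. Our proofs do not use it.
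- Counting triangles through eigenvalues is standard for pseudorandom graphs (see Alon, 1994).
- The generalized-quadrangle configurations are those of Cameron et al. (1978).
- Our sharp lower bound adapts the degree-three linear programming bound for energy (Cohn and Kumar, 2007; Boyvalenkov et al., 2016). Appendix E reweights classes in the spirit of Motzkin and Straus (1965).

**Our Contributions**

Put $\rho=K/d$, $a=\log(K/\gamma-K+1)$ and $\varphi(u)=e^u-1-u$. Assume that $d\to\infty$, that $a^3=o(d)$, and that $\gamma$ stays away from $1$. For fixed $\gamma$ we have $a\sim\log K$.

1. We estimate the gap between the optimal loss and the simplex value. In units of $\gamma/K$, it is as follows.

| Ratio | Cross-entropy with weight decay | Label smoothing alone |
|---|---|---|
| $1+\varepsilon\le\rho\le2$ | $(2+o(1))(1-1/\rho)a$ | $(2+o(1))(1-1/\rho)a$ |
| $2+\varepsilon\le\rho=O(\sqrt a)$ | $\Theta(\rho a^{3/2})$ | $\Theta(a\rho\log\rho)$ |
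| $\rho\gg\sqrt a$ | $(1+o(1))\rho^3\varphi(-a/\rho)$ | $O(a\rho\log\rho)$, tight for $\rho\le e^{\sqrt a}$ |

2. We describe the minimizers. Their logits show antipodal pairs in the first row. For cross-entropy in the last row, they are asymptotically tight frames.

3. For bounded $\rho\ge2+\varepsilon$, we find the order of the gap for every mixture of smoothing and weight decay. We also prove that smoothing alone violates NC3 there.

## 2 Preliminaries

### 2.1 The Problem Setup

There are $n$ samples per class, and $N=nK$. Write $y_k^\delta=(1-\delta)e_k+(\delta/K)\mathbf 1$ and $\ell(z,y)=\log\sum_je^{z_j}-\langle y,z\rangle$. The UFM objective is

$$\mathcal L=\frac1N\sum_{k,i}\ell(W^\top h_{ki}+b,\,y_k^\delta)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2 .$$

Here $W\in\mathbb R^{d\times K}$ and $\delta,\lambda_b\ge0$. The parameters $\lambda_W,\lambda_H$ are both positive or both zero. Let $\lambda=\sqrt{KN\lambda_W\lambda_H}$.

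By convexity, replacing each feature by its class mean does not increase $\mathcal L$. If $\lambda>0$, strict convexity forces NC1 at every minimizer. From now on, $H\in\mathbb R^{d\times K}$ is the matrix of class means.

If $\lambda>0$, we also multiply $W$ by $(\lambda_W/(n\lambda_H))^{1/4}$ and divide $H$ by the same factor. The logits are unchanged, and the penalty on $W,H$ becomes $\frac\lambda{2K}(\|W\|_F^2+\|H\|_F^2)$.

Let $\bar w,\bar h$ be the mean columns, and let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. Self-duality is measured, as in Guo et al., by

$$NC_3=\Big\|\frac W{\|W\|_F}-\frac{H\Pi}{\|H\Pi\|_F}\Big\|_F .$$

### 2.2 Training Losses

Set $\gamma=\delta+\lambda$, and let $\tau=\lambda/\gamma\in[0,1]$ be the share due to weight decay. Cross-entropy with any positive weight decay has $\tau=1$. Label smoothing alone has $\tau=0$.

**Standing assumptions.** All parameters may vary with $d\to\infty$, subject to

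$$K>d+1,\qquad 0<\gamma\le\gamma_0<1,\qquad a^3=o(d).$$

In particular, $a\ge\log K-O(1)\to\infty$. Implied constants may depend on $\gamma_0$, on a fixed $\varepsilon>0$, and on constants in the hypotheses.

## 3 Theoretical Analysis

### 3.1 The Optimality Gap

Let $\mathcal L_0$ be the entropy of $y_k^\gamma$. Define

$$\mathcal C=\frac K\gamma(\mathcal L-\mathcal L_0),\qquad \mathcal C^*=\inf_{W,H,b}\mathcal C .$$

A sequence of configurations is *optimal* if $\mathcal C\le(1+o(1))\mathcal C^*$. This includes every sequence of global minimizers.

Let $p_{jk}$ be the predicted probability of class $j$ at $h_k$, and put

$$U_{jk}=\log\frac{p_{jk}}{(y^\gamma_k)_j},\qquad S=\frac{U+U^\top}2 .$$

Up to an additive constant in each column, $aI+U$ is the logit matrix. Its rank is therefore at most $d+2$.

**Lemma 3.1 (Gap Identity).** *Every configuration satisfies*

$$\mathcal C=\frac1K\sum_{j\ne k}\varphi(U_{jk})+\frac{e^a}K\sum_k\varphi(U_{kk})+\frac\tau2\Big(\|W-H\Pi\|_F^2+K\|\bar h\|^2\Big)+\frac{K\lambda_b}{2\gamma}\|b\|^2.\tag{1}$$

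In dimension at least $K$, the simplex of Guo et al. makes every term vanish, so $\mathcal L_0$ is the simplex value. In lower dimension, two features of (1) matter. The function $\varphi$ grows only linearly on the negative axis, and self-duality is enforced only through $\tau$.

### 3.2 Theoretical Results

The standing assumptions apply throughout. Proofs are in the appendices.

**Theorem 3.2 (Antipodal Pairs).** *Let $1+\varepsilon\le\rho\le2$, with $\tau$ arbitrary. Then*

$$\mathcal C^*=(2+o(1))(1-1/\rho)\,a .$$

*Along every optimal sequence, there is a matching of the classes with $K-d+o(K)$ edges whose adjacency matrix $\Xi$ satisfies*

$$\frac1K\sum_j\big\|(U+a\Xi)_{j,\cdot}\big\|_2=o(a).$$

*If also $\tau K\to\infty$, then for all but $o(K)$ edges $\{j,k\}$, the vectors $w_j,h_j,-w_k,-h_k$ have length $(1+o(1))\sqrt a$ and lie within $o(\sqrt a)$ of one another.*

Each missing dimension is paid for by one antipodal pair. At $K=2d$, the supply of unpaired classes runs out.

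**Theorem 3.3 (Separation beyond $2d$).** *Let $2+\varepsilon\le\rho=O(1)$, with $\tau$ arbitrary. Then*

$$\mathcal C^*\asymp a\,\min\big\{\sqrt a,\ 1+(\tau K)^{1/3}\big\}.$$

*Along every optimal sequence:*

*(i) if $\tau K=o(a^{3/2})$, then $NC_3\asymp(1+(\tau K)^{1/3})^{-1}$;*

*(ii) if $\tau\ge\varepsilon$, then $NC_3=O(a^{1/4}K^{-1/2})$.*

For $\tau=0$, the loss is invariant under $(W,H)\mapsto(QW,Q^{-\top}H)$ with $Q$ invertible. Part (i) therefore says that no change of basis restores self-duality.

**Theorem 3.4 (Weight Decay, Growing Ratio).** *Let $\tau\ge\varepsilon$.*

*(i) If $2+\varepsilon\le\rho=O(\sqrt a)$, then $\mathcal C^*\asymp\rho a^{3/2}$.*

*(ii) If $\rho/\sqrt a\to\infty$, then*

$$\mathcal C^*=(1+o(1))\,\rho^3\big(e^{-a/\rho}-1+a/\rho\big).$$

*Every optimal sequence is then asymptotically a tight frame in nuclear norm: $\|WW^\top-\rho aI_d\|_*=o(Ka)$.*

*(iii) If $\rho/\sqrt a\to\infty$ and $\rho=O(a)$, every optimal sequence has a set of $(1-o(1))K$ classes with the following property. When a pair $j\ne k$ in this set is drawn with probability proportional to $S_{jk}^2$, we have $\rho S_{jk}/a\to-1$ in probability.*

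**Theorem 3.5 (Label Smoothing, Growing Ratio).** *Let $\tau=0$ and $\rho\ge2$. Then $\mathcal C^*=O(a\rho\log\rho)$. If also $\rho\le e^{\sqrt a}$, then $\mathcal C^*\asymp a\rho\log\rho$.*

Thus, at equal $\gamma$, the gaps of the two losses differ by an unbounded factor whenever $\rho\ge2+\varepsilon$ and $\log\rho=o(a)$.

**Corollary 3.6 (Sparse Correlations).** *Let $1+\varepsilon\le\rho=o(a)$, with $\tau$ arbitrary, and fix $T\ge1$. Along every optimal sequence, the entries $U_{jk}<-T$ carry a $1-o(1)$ fraction of $\|U\|_F^2$. There are only $o(a^3)$ such entries per class on average.*

An ETF spreads correlation equally over all pairs. In this range, the minimizers of both losses do the opposite.

## 4 Discussion

The equivalence of smoothing and weight decay found by Guo et al. persists, to leading order, until $K=2d$. At bounded ratios above $2$, weight decay retains self-duality, while smoothing alone gives it up to fit the soft labels better.

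These results are asymptotic and concern global optimization in the UFM. They do not address training dynamics or test error. We have not determined the constants in Theorems 3.3, 3.4(i) and 3.5, or the behavior in the windows $\rho\downarrow1$ and $\rho\downarrow2$. We also give no matching lower bound for smoothing alone when $\rho>e^{\sqrt a}$.

## A Proofs

### A.1 Basics

**Proof of Lemma 3.1.** Since $y_k^\delta=y_k^\gamma+\lambda\Pi e_k$, the data term of $\mathcal L$ equals

$$\mathcal L_0+\frac1K\sum_k\mathrm{KL}(y_k^\gamma\,\|\,p_{\cdot k})-\frac\lambda K\langle W,H\Pi\rangle .$$

Both distributions sum to one, so the $k$th divergence is $\sum_j(y_k^\gamma)_j\varphi(U_{jk})$. The entries of $y_k^\gamma$ are $\gamma/K$ off the target and $e^a\gamma/K$ on it. Finally,

$$\|W\|_F^2+\|H\|_F^2-2\langle W,H\Pi\rangle=\|W-H\Pi\|_F^2+K\|\bar h\|^2.\qquad\square$$

For $u\in\mathbb R$ and $x\ge0$, we use the elementary bounds

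$$\varphi(u)\ge\frac{u^2}{2+\max(-u,0)},\qquad |u|\le\varphi(u)+\sqrt{2\varphi(u)},\qquad x-1\le\varphi(-x)\le\min\{x,x^2/2\}.\tag{2}$$

By (1) and convexity of $\varphi$,

$$\sum_{j,k}\varphi(S_{jk})\le\sum_{j,k}\varphi(U_{jk})\le K\mathcal C,\qquad\sum_k\varphi(U_{kk})=O(\mathcal C),\tag{3}$$

$$\tau\big(\|W-H\Pi\|_F^2+K\|\bar h\|^2\big)\le2\mathcal C.\tag{4}$$

If $\mathcal C=o(K)$, then (2), (3) and Cauchy–Schwarz give

$$\sum_k|U_{kk}|=o(K),\qquad\langle W,H\Pi\rangle=\operatorname{tr}\Pi(aI+U)=(1+o(1))Ka.\tag{5}$$

We also use the Hoffman–Wielandt and Lidskii inequalities (Bhatia, 1997). They state that the ordered eigenvalue lists of symmetric matrices $X,Y$ differ by at most $\|X-Y\|_F$ in $\ell_2$, and by at most $\|X-Y\|_*$ in $\ell_1$.

For $t>0$, put

$$V=\tfrac12(tW+H/t)\Pi,\qquad D=\tfrac12(tW-H/t)\Pi,\qquad M=aI+S.$$

We take $t=1$ unless stated otherwise. In that case $4\|D\|_F^2+K\|\bar w\|^2=\|W-H\Pi\|_F^2$.

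**Lemma A.1 (Pruning).** *There is $\beta\in\mathbb R^K$ such that*

$$M=V^\top V-D^\top D+\beta\mathbf 1^\top+\mathbf 1\beta^\top.\tag{6}$$

*In particular, $M$ has at most $d+1$ positive eigenvalues. Suppose that $\bar{\mathcal C}\ge\max(\mathcal C,1)$, $L\ge1$ and $\omega=\sqrt{L\bar{\mathcal C}/K}\to0$. Then all but $O(K/L)$ classes $k$ satisfy*

$$\sum_j\varphi(S_{jk})\le L\bar{\mathcal C},\qquad|S_{kk}|+|\beta_k|=O(\omega),\qquad\|De_k\|^2\le L\|D\|_F^2/K.$$

*Proof.* Centering removes the bias and the column constants, so $\Pi M\Pi=V^\top V-D^\top D$. This gives (6), with $\beta_k$ equal to the mean of row $k$ of $M$ minus half the mean of all its entries.

By (3) and Markov's inequality, all but $O(K/L)$ classes satisfy the first bound, the last bound, and $\varphi(S_{kk})\le\omega^2$. For these classes, (2) shows that $S_{kk}$ and the row mean of $S$ are $O(\omega)$. The overall mean of $S$ is $O(\omega)$ for the same reason, and $a/K\le\omega$. $\square$

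When we prune, all $K\times K$ matrices are restricted to the $K'$ retained classes.

### A.2 Constructions

**Lemma A.2.** *Parts (a)–(d) hold for every $\tau$.*

*(a) If $K\le2d$, then $\mathcal C^*\le2(1-1/\rho)a+a^2/K$.*

*(b) Always, $\mathcal C^*\le(1+o(1))\rho a^2/2=o(K)$.*

*For (c) and (d), let $q$ be a prime with $q^3\le d/2$ and $f:=K/(q(d-q^3))\le1$.*

*(c) $\mathcal C^*\le f\big[(q^3+q)\varphi(-a/q)+q^4\varphi(a/q^2)\big]+a$.*

*(d) $\mathcal C^*=O\big(a(\rho q+\tau K/q^2)\big)$.*

*(e) If $\tau=0$ and $\rho\ge2$, then $\mathcal C^*=O(a\rho\log\rho)$.*

*Proof.* Each construction has $b=0$ and $\langle w_k,h_k\rangle=a$. Put $u=W^\top h_k-ae_k$ and $y=y_k^\gamma$. The $k$th divergence is

$$\log\sum_jy_je^{u_j}-\sum_jy_ju_j\le\sum_jy_j\varphi(u_j).$$

Consequently,

$$\mathcal C\le\frac1K\sum_{j\ne k}\varphi(\langle w_j,h_k\rangle)+\frac\tau2\|W-H\|_F^2+\tau K\langle\bar w,\bar h\rangle.\tag{7}$$

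In (a)–(c), take $w_k=h_k=\sqrt a\,v_k$ for unit vectors $v_k$.

(a) Place $K-d-1$ antipodal pairs and a regular simplex with $m=2d-K+2$ vertices in orthogonal subspaces. The vectors sum to zero. Their total cost is

$$2(K-d-1)\varphi(-a)+m(m-1)\varphi\big(-a/(m-1)\big)\le2(K-d)a+a^2.$$

(b) Draw the $v_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. The expectation of the right side of (7) is at most

$$K\big(\cosh(a/d)^d-1\big)+a\le K\big(e^{a^2/(2d)}-1\big)+a.$$

(c) The generalized quadrangle of order $(q,q^2)$ gives $(q+1)(q^3+1)$ unit vectors with sum zero in dimension $q(q^2-q+1)$. Each has inner product $-1/q$ with $q^3+q$ others, and $1/q^2$ with the remaining $q^4$ (Cameron et al., 1978; the "isotropic subspaces" family of Cohn and Kumar, 2007).

Put one copy in each of $\lfloor d/q^3\rfloor$ orthogonal blocks of dimension $q^3$. This supplies at least $q(d-q^3)$ vectors. Choose $K$ of them uniformly without replacement. Given one chosen vector, any other is chosen with probability at most $f$. Also $\mathbb E\,K\|\bar v\|^2\le1$. Take expectations in (7).

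(d) Each block in (c) contains a unit vector $e$ orthogonal to its configuration. With $a'=a/(1-q^{-2})$, use

$$w_k=\sqrt{a'}\,(v_k+e/q),\qquad h_k=\sqrt{a'}\,(v_k-e/q).$$

The two inner products within a block become $-a/(q-1)$ and $0$. Moreover, $\|W-H\|_F^2=4Ka'/q^2$ and $\langle\bar w,\bar h\rangle\le a'\|\bar v\|^2$. Since $f\le2\rho/q$, the bound follows from (7).

(e) A cap $\{v:\langle v,e\rangle>1/2\}$ of the unit sphere in $\mathbb R^r$ has normalized measure at most $e^{-r/8}$. For some $r=O(\log\rho)$, greedy selection therefore gives $m=\lceil2\rho(r+1)\rceil$ unit vectors with pairwise inner products at most $1/2$.

Use $\lfloor d/(r+1)\rfloor$ orthogonal blocks, which hold at least $K$ classes. In each, set $w=\sqrt a(\sqrt2v,1)$ and $h=\sqrt a(\sqrt2v,-1)$. Off-diagonal logits within a block lie in $[-3a,0]$, so $\mathcal C\le3am$. $\square$

If $\rho=O(a)$, Bertrand's postulate gives an admissible prime $q\asymp\max(\rho,\sqrt a)$ with $q\ge\sqrt a$. Part (c) then yields

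$$\mathcal C^*=O\big(\rho a\max(\rho,\sqrt a)\big).\tag{8}$$

## B Proof of Theorem 3.2

**Lower bound.** We first allow any $\rho\ge1+\varepsilon$, and suppose that $\mathcal C=O(a)$. Let $A_{jk}=-U_{jk}$ when $j\ne k$ and $U_{jk}<-\sqrt a$, and let $A_{jk}=0$ otherwise. Put $B=U+A$. By (2) and (3),

$$\sum_{j,k}A_{jk}\le(1+o(1))K\mathcal C.$$

The off-diagonal part of $B$ has squared Frobenius norm at most $(2+\sqrt a)K\mathcal C$. Together with (5), this gives $\sum_j\|B_{j,\cdot}\|_2=o(Ka)$.

Let $P$ be the orthogonal projection onto a $(K-d-2)$-dimensional subspace of $\ker(aI+U)$. Then $UP=-aP$, and $Q=2P-I$ is symmetric and orthogonal. We have

$$-\langle U,Q\rangle=2a(K-d-2)+\operatorname{tr}U=2a(K-d)+o(Ka).\tag{9}$$

The rows of $Q$ are unit vectors, so $\langle B,Q\rangle=o(Ka)$ and $Q_{jk}\le1$. Therefore

$$\sum_{j,k}A_{jk}\ge\langle A,Q\rangle=2a(K-d)+o(Ka).$$

With Lemma A.2(a), this proves the formula for $\mathcal C^*$. It also proves

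$$\mathcal C^*\gtrsim a\qquad\text{whenever }\rho\ge1+\varepsilon.\tag{10}$$

**The matching.** Along an optimal sequence with $\rho\le2$, the preceding bounds give $\sum A_{jk}(1-Q_{jk})=o(Ka)$. Choose $\eta\to0$ slowly enough that the entries with $Q_{jk}<1-\eta$ carry $o(Ka)$ of the mass of $A$.

Join $j\ne k$ when $Q_{jk}\ge1-\eta$. This defines a matching $\Xi$, since $Q$ is symmetric with unit rows. Let $r_j$ be the Euclidean norm of row $j$ of $U$ outside the matching. Then $\sum_jr_j=o(Ka)$.

For an edge $\{j,k\}$, both $P_{jk}$ and $P_{kk}$ equal $1/2+O(\sqrt\eta)$. The $(j,k)$ entry of $UP=-aP$ gives $|U_{jk}P_{kk}+aP_{jk}|\le r_j$. Hence

$$|U_{jk}+a|\le3r_j+O(a\sqrt\eta).$$

This proves the stated approximation. Substituting it in (9) shows that the matching has $K-d+o(K)$ edges.

**The vectors.** If $\tau K\to\infty$, then (4) gives $\|D\|_F^2=o(Ka)$ and $\|\bar w\|+\|\bar h\|=o(\sqrt a)$. Prune with $L\to\infty$ slowly. By (6), for all but $o(K)$ edges, the Gram matrix of $Ve_j,Ve_k$ is

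$$a\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+o(a).$$

On retained classes, $w_k$ and $h_k$ are within $o(\sqrt a)$ of $Ve_k$. $\square$

## C Proof of Theorem 3.3

### C.1 Supporting Lemma

**Lemma C.1 (The Price of Self-Duality).** *Let $\rho\ge2+\varepsilon$. There is $c>0$ such that the following holds for large $d$. Put $\bar{\mathcal C}=\max(\mathcal C,a)$ and $\theta=\|D\|_F^2/(Ka)$, with any $t>0$. If $\bar{\mathcal C}\le ca^2$ and $\theta\le c$, then*

$$\bar{\mathcal C}\ge\frac{c\,\rho a}{\sqrt{\theta+1/a}}.$$

*Proof.* Prune with a constant $L$ so large that $s=(K'-d)/d$ satisfies $s\ge1+\varepsilon/2$ and $s\asymp\rho$.

Let $A_{jk}=-S_{jk}/a$ when $S_{jk}<-1$, and let $A_{jk}=0$ otherwise. The matrix $A$ is symmetric and nonnegative, with zero diagonal. Thus

$$\operatorname{tr}A=0,\qquad\operatorname{tr}A^3\ge0.$$

Put $B=S/a+A$ and $\Delta=3L\bar{\mathcal C}/a$. By (2), the row sums of $A$ are at most $\Delta$, and $\|B\|_F^2\le K'\Delta/a$. Equation (6) gives

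$$A=(I-V^\top V/a)+B+R,\qquad\|R\|_*\le K'\theta',\qquad\theta'=O(\theta+\omega/a).$$

Let $\alpha_i$ and $\mu_i$ be the decreasing eigenvalues of $A$ and $I-V^\top V/a$. Then $\mu_i\le1$, with equality for $i\le K'-d$. By Hoffman–Wielandt and Lidskii,

$$\alpha_i-\mu_i=x_i+z_i,\qquad\sum x_i^2\le K'\Delta/a,\qquad\sum|z_i|\le K'\theta'.$$

In particular, $\sum(|x_i|+|z_i|)\le K'\xi$, where $\xi=\sqrt{\Delta/a}+\theta'$.

Write $\alpha_i=\nu_i+u_i$ with $\nu_i=\min(\alpha_i,1)$. Then $0\le u_i\le\min(\Delta,|x_i|+|z_i|)$. It follows that

$$u_i^3\le4\Delta x_i^2+2\Delta^2|z_i|,\qquad\alpha_i^3\le\nu_i^3+5u_i+3u_i^3.$$

Since $\sum\nu_i\le0$, the last $d$ values of $\nu_i$ sum to at most $-(K'-d)+K'\xi$. For these values we use

$$\nu^3\le3s^2\nu+2s^3,$$

which holds because $(\nu+s)^2(\nu-2s)\le0$. For the others we use $\nu^3\le1$. Summing, and using $sd=K'-d$, gives

$$0\le\operatorname{tr}A^3\le-(s^2-1)(K'-d)+(3s^2+5)K'\xi+K'\Delta^2(12/a+6\theta').$$

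For small $c$, the second term is at most half the magnitude of the first. Hence $\rho^2\lesssim\Delta^2(1/a+\theta)$. $\square$

### C.2 Proof of the Theorem

Put $m=\tau K$ and $q_*=\min\{\sqrt a,1+m^{1/3}\}$.

**The gap.** If $m\le a^{3/2}$, apply Lemma A.2(d) with an admissible prime $q\asymp q_*$. Otherwise apply (8). In both cases, $\mathcal C^*\lesssim aq_*$.

For the lower bound, let $x=\mathcal C/a$. By (10), $x\gtrsim1$, which suffices for $m\le1$. For $m>1$, equation (4) gives $\theta\le x/(2m)$. Lemma C.1 then implies one of

$$x\gtrsim a,\qquad x\gtrsim m,\qquad x^2(1/a+x/m)\gtrsim\rho^2 .$$

Thus, for any $\rho\ge2+\varepsilon$,

$$x\gtrsim\min\big\{a,\ m,\ \rho\sqrt a,\ (\rho^2m)^{1/3}\big\}.\tag{11}$$

In particular, $x\gtrsim q_*$.

**Self-duality.** Let $r=\|W\|_F\|H\Pi\|_F$. Then

$$r(1-NC_3^2/2)=\langle W,H\Pi\rangle,\qquad r\,NC_3^2\le\|W-H\Pi\|_F^2.$$

By (4) and (5), $NC_3^2\lesssim q_*/m$ when $m>0$. Together with $NC_3\le2$, this gives (ii) and the upper bound in (i).

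For the lower bound in (i), we may assume $NC_3\le1$, so that $r\le(2+o(1))Ka$. Choose $t$ with $\|tW\|_F=\|H\Pi/t\|_F$. Then $\|D\|_F^2\le r\,NC_3^2/4$, and hence $\theta\le NC_3^2$.

Lemma C.1 shows that either $\theta>c$ or $\theta+1/a\gtrsim q_*^{-2}$. Since $q_*^2=o(a)$, both cases give $NC_3\gtrsim1/q_*$. $\square$

## D Proof of Theorem 3.4

Part (i) follows from (8) and (11), since $m^{1/3}\gg a\gtrsim\rho\sqrt a$.

For the remaining parts, define

$$\psi(u)=\frac{\varphi(u)}{u^2}=\int_0^1(1-s)e^{su}\,ds.$$

This function is increasing and convex. For $x\ge0$ and $i=0,1,2$, it satisfies $\psi^{(i)}(-x)\asymp(1+x)^{-i-1}$. Consequently,

$$\psi\big(-(1+o(1))x-o(1)\big)=(1+o(1))\psi(-x)\quad\text{uniformly in }x\ge0.\tag{12}$$

The claimed leading term is $\rho a^2\psi(-a/\rho)$.

**Upper bound.** By passing to subsequences, we may assume that $\rho/a\to\infty$ or that $\rho=O(a)$. The first case is Lemma A.2(b), since $\psi(0)=1/2$.

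In the second case, $\rho^3=o(d)$. The prime number theorem gives an admissible prime $q=(1+o(1))\rho$. Lemma A.2(c) and (12) yield

$$\mathcal C^*\le(1+o(1))\rho a^2\psi(-a/\rho)+O(a^2).$$

The first term has order $\rho^2a\gg a^2$.

**Lower bound.** Take an optimal sequence and $\bar{\mathcal C}=\rho a^2$. Prune with $L\to\infty$ so slowly that $L\omega\to0$. This is possible because $\omega^2=La^2/d$.

By (4) and (6), we have $M=\Gamma+R$, where $\Gamma=V^\top V$ and

$$\max_{j,k}|R_{jk}|=O(\omega),\qquad\|R\|_F^2=O(LK\rho a^2),\qquad\|R\|_*=o(Ka).$$

Let $m_i=\sum_{j\ne k}S_{jk}^i$, summed over retained classes. The diagonal entries of $M$ are $a+o(1)$, and $M$ has at most $d+1$ positive eigenvalues. Hence $\|M\|_F^2\ge(\operatorname{tr}M)^2/(d+1)$. Since $\rho\to\infty$, this gives

$$m_2=(1-o(1))\|M\|_F^2\ge(1-o(1))K\rho a^2.$$

The Schur product theorem gives $\sum_{j,k}\Gamma_{jk}^3\ge0$. Also,

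$$\sum_{j,k}|M_{jk}^3-\Gamma_{jk}^3|\lesssim\omega\big(\|M\|_F^2+\|R\|_F^2\big)=o(m_2).$$

Removing the diagonal, we obtain

$$m_3/m_2\ge-(1+o(1))a/\rho-o(1).\tag{13}$$

Apply Jensen's inequality with weights $S_{jk}^2/m_2$. By (3), (12) and (13),

$$K\mathcal C\ge\sum_{j\ne k}S_{jk}^2\,\psi(S_{jk})\ge m_2\,\psi(m_3/m_2)\ge(1-o(1))\,m_2\,\psi(-a/\rho).\tag{14}$$

This proves the formula. It also forces $m_2=(1+o(1))K\rho a^2$.

**Tightness.** Let $\sigma_1,\dots,\sigma_{d+1}$ be the positive parts of the largest eigenvalues of $M$. We have shown that

$$\sum\sigma_i\ge(1-o(1))Ka,\qquad\sum\sigma_i^2\le(1+o(1))K\rho a^2.$$

Expanding squares gives $\sum(\sigma_i-\rho a)^2=o(K\rho a^2)$, and hence $\sum|\sigma_i-\rho a|=o(Ka)$.

Let $V'$ consist of the retained columns of $V$. Lidskii's inequality gives $\|V'V'^\top-\rho aI_d\|_*=o(Ka)$. By (4) and (5),

$$\|V\|_F^2=\langle W,H\Pi\rangle+\|D\|_F^2=(1+o(1))Ka.$$

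The discarded columns therefore contribute $o(Ka)$ in nuclear norm. Since $\|W-V\|_F^2=o(Ka)$, part (ii) follows.

**Concentration.** Let $x=a/\rho\gtrsim1$, and put $F(y)=\psi(-xy)/\psi(-x)$. Draw a retained pair as in (iii), and set $Y=-S_{jk}/x$. By (13), (14) and optimality,

$$\mathbb EY\le1+o(1),\qquad\mathbb EF(Y)\le1+o(1).$$

The derivative $F'(1)$ is negative and bounded. Thus the nonnegative variable $F(Y)-1-F'(1)(Y-1)$ has expectation $o(1)$. The function $F$ is convex, with $F''\gtrsim1$ on $[1/2,3/2]$. Hence $Y\to1$ in probability. $\square$

## E Proof of Theorem 3.5

The upper bound is Lemma A.2(e). By (10), it suffices to prove the lower bound when $\rho_0\le\rho\le e^{\sqrt a}$ for a large constant $\rho_0$. Suppose, for a contradiction, that

$$\mathcal C\le\bar{\mathcal C}=c\,a\rho\log\rho,\qquad c=10^{-3}.$$

**Truncation.** Let $T=2\sqrt a$. At most $K\bar{\mathcal C}/\varphi(T)=o(K)$ entries of $S$ exceed $T$. Delete their classes, and prune with a large constant $L$. This leaves $K'\ge K/2$ classes with $S_{jk}\le T$ and $|S_{kk}|\le1$.

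Define $\chi(u)=u^2/(2T)$ for $|u|\le T$, and $\chi(u)=-u-T/2$ for $u<-T$. Put $g(u)=u+\chi(u)$. For $u\le T$,

$$0\le\chi(u)\le\varphi(u),\qquad g(u)^2\le5T\chi(u).$$

**Reweighting.** With $\kappa=a/(4d)$, let $p$ minimize

$$\sum_{j,k}p_jp_k\,\chi(S_{jk})+\kappa\sum_kp_k\log(K'p_k)$$

over probability vectors on the retained classes. The entropy term makes every $p_k$ positive. Both terms are nonnegative, and the uniform vector has value at most $4ca\log\rho/d$.

Define $\widehat G_{jk}=\sqrt{p_jp_k}\,g(S_{jk})$. Then

$$\|\widehat G\|_F^2\le40ca^2/d,\qquad\sum_kp_k\log(K'p_k)\le16c\log\rho .$$

Let $\mu$ be the sum of the $d+1$ largest entries of $p$. The relative entropy above is at least $\mu\log(K'/(d+1))-\log2$. Hence $\mu\le1/8$ if $\rho_0$ is large.

**Second-order condition.** Put $\widehat M_{jk}=\sqrt{p_jp_k}\,M_{jk}$. Applying $\chi$ and $g$ entrywise, we have $\chi(S)=g(S)+aI-M$. Minimality of $p$ therefore gives

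$$\widehat M\preceq\widehat G+a\operatorname{diag}(p)+\tfrac\kappa2I\qquad\text{on }(\sqrt p)^\perp.\tag{15}$$

The compression of $\widehat M$ to $(\sqrt p)^\perp$ has at most $d+1$ positive eigenvalues. Since $\|p\|^2\le\mu$ and $p^\top Sp\le p^\top g(S)p\le\|\widehat G\|_F$, its trace is

$$\sum_kp_kM_{kk}-p^\top Mp\ge a-1-a\mu-\|\widehat G\|_F\ge(7/8-o(1))a.$$

Taking the trace of (15) over its positive eigenspace bounds the same quantity by

$$\sqrt{d+1}\,\|\widehat G\|_F+a\mu+\tfrac\kappa2(d+1)\le\big(\sqrt{40c}+1/4+o(1)\big)a.$$

Since $\sqrt{40c}=1/5$, this is a contradiction. $\square$

## F Proof of Corollary 3.6

By (8), an optimal sequence has $\mathcal C=o(\rho a^2)$. The rank bound gives

$$\|aI+U\|_F^2\ge\frac{(\operatorname{tr}(aI+U))^2}{d+2}.$$

Together with (5), this implies $\|U\|_F^2\ge(1-o(1))K(\rho-1)a^2$.

By (2) and (3), the entries with $U_{jk}\ge-T$ contribute at most $(2+T)K\mathcal C=o(\|U\|_F^2)$. The remaining entries number at most $K\mathcal C/\varphi(-T)=o(Ka^3)$. $\square$
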